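# Deadline Extensions for Time-Inconsistent Agents with Unknown Valuations: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A missed deadline is often followed by a later one with a higher goal. We ask how much progress such extensions can guarantee when the designer does not know exactly how much the agent values the reward. We use the continuous-time model of Akagi et al., in which a naive agent has effort cost $v^\alpha$ and generalized hyperbolic discounting with parameters $\lambda,\mu$. The designer announces finitely many deadlines within a horizon $T$, with nondecreasing goals and one reward that can be collected once. The agent's valuation is known up to a factor $1+\varepsilon$, where $0\le\varepsilon\le1$. For large $T$, the best guarantee has a sharp threshold at
$$\alpha^*=1+\frac{\mu+\sqrt{\mu^2+4\lambda\mu}}{2\lambda}.$$
If $\alpha>\alpha^*$, it is $\Theta(T)$. If $\alpha\le\alpha^*$ and $\varepsilon>0$ is fixed, it is $\Theta(T^\kappa)$ for an explicit $\kappa<1/2$, and a constant goal with free extensions attains this order. For $\alpha<\alpha^*$ we also determine the joint order in $T$ and $\varepsilon$, which is $T^\kappa\min\{T,\log(2/\varepsilon)\}^{1-\kappa}$. In that range, linear progress requires exponentially precise knowledge of the valuation.

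## 1 Introduction

Deadlines are seldom final. A teacher may accept late work if it includes extra exercises. A manager may let a missed sales target be made up next quarter against a higher cumulative figure. Such rules are written in advance, for people whose motivation is known only approximately. How much progress can a rule of this kind guarantee?

Akagi et al. [1] introduced a model in which this question can be made precise. A naive agent continually replans its work toward a goal, with effort cost $v^\alpha$ and generalized hyperbolic discounting. They found the best goal for a single deadline. They also showed that dividing a reward $R$ among independent stages with attainable goals yields progress approaching $R^{1/\alpha}T^{1-1/\alpha}$. In both problems, each reward has one deadline and the designer knows the agent's parameters.

We keep their agent and let one reward be claimed at any of several deadlines, with goals that may rise over time. The agent now also chooses when it intends to finish, and it can postpone that date repeatedly while continuing to work. The designer wants to sustain this behavior for all plausible valuations at once. An eager agent may catch up and collect early, while a reluctant one may fall behind and slow down.

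Our first contribution is a policy that overcomes this difficulty when $\alpha>\alpha^*$. Widely spaced deadlines with linearly rising goals keep different agents together. Every agent whose valuation lies in a given factor-two range makes progress of order $T$ and is eventually paid.

Our second and main contribution is that no such policy exists when $\alpha\le\alpha^*$. Fix two distinct valuations, however close. Under any announced deadlines and nondecreasing goals, one of the two agents makes progress $O(T^\kappa)$, where
$$\kappa=\frac{\lambda(\alpha-1)^2}{\alpha(\mu+\lambda(\alpha-1))}<\frac12 .$$
This order is attained without ever raising the goal. The number $\alpha^*$ already appears in [1, Theorem 10], in a sufficient condition for an unattainable goal to be useless at a single deadline. Here it is an exact threshold, across which the growth exponent jumps.

Our third contribution determines the value of knowing the agent more precisely. For $\alpha<\alpha^*$, knowing $b$ binary digits of the valuation yields progress of order $T^\kappa b^{1-\kappa}$, for $1\le b\le T$. With hyperbolic discounting and quadratic cost, this is $T^{1/4}b^{3/4}$.

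Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes how the agent moves between deadlines, and Section 5 states the main theorems. Conclusions are in Section 6 and proofs in Section 7.

## 2 Related Work

**Progress-based tasks.** The closest work is [1], which builds on the discrete-time model of [2] and on the planning model of Kleinberg and Oren [3]. From [1] we take the agent and its optimal plan for a single goal. Alternative deadlines for one reward and uncertain valuations are not treated there.

**Repeated postponement.** It is well known that naive agents can keep bearing costs for plans they never carry out. This occurs in the menus and long-term projects of O'Donoghue and Rabin [4, 5] and in the employment contracts of Englmaier, Fahn and Schwarz [6]. Our constructions use the same behavioral mechanism. Ely and Szydlowski [7] study moving goalposts created by gradual disclosure, whereas all our goals are public from the start.

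**Uncertainty about the agent.** In the graph model, Albers and Kraft [8] show that an unknown fixed present bias at most doubles the required reward when penalties are available. Gottlieb and Zhang [9] show that unknown present bias causes persistent inefficiency in long-term contracts. Our instrument and our uncertain parameter are different. For $\alpha\le\alpha^*$, our analogue of the price of uncertainty in [8] grows polynomially in $T$.

**Techniques.** We use single crossing [10], the standard formula for how a switching surface magnifies perturbations [11], and a weighted length in the spirit of Rantzer's density functions [12]. The main new step is an inequality showing that, for $\alpha\le\alpha^*$, one weight works for every policy.

## 3 Model Definition

### 3.1 Agent

Progress $x(t)$ starts at $0$ and never decreases. Working at speed $v$ costs $v^\alpha$ per unit time, where $\alpha>1$. A delay $u$ is discounted by $\gamma(u)=(1+\lambda u)^{-\mu/\lambda}$, where $\lambda,\mu>0$.

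The agent values the reward at $r\in[R,(1+\varepsilon)R]$, where $0\le\varepsilon\le1$. An unknown multiplier on the effort cost is equivalent to an unknown $r$. We measure time in units of $1/\lambda$ and progress in units of $R^{1/\alpha}\lambda^{1/\alpha-1}$, so we may assume $\lambda=R=1$. Define
$$\nu=\frac\mu\lambda,\qquad k=\frac{\nu}{\alpha-1},\qquad k_0=1-\frac1\alpha,\qquad m=k+\frac1\alpha,\qquad \kappa=\frac{k_0}{k+1}.$$
Then
$$\alpha m=\nu+k+1,\qquad m=(1-\kappa)(k+1),\qquad \alpha\le\alpha^*\iff k\ge k_0\iff m\ge1. \tag{1}$$
Also $\alpha=\alpha^*$ exactly when $k=k_0$. For a delay $u$, write
$$p=1+u,\qquad w=p^k=\gamma^{-1/(\alpha-1)},\qquad \Gamma=\int_0^u w=\frac{p^{k+1}-1}{k+1}.$$
The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\nu$ and may change between occurrences.

### 3.2 Extension Policies

An *extension policy* is a finite list of *offers* $(d_i,\theta_i)$ with
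$$0<d_1<\dots<d_n\le T,\qquad 0<\theta_1\le\dots\le\theta_n .$$
The agent is paid at the first $d_i$ with $x(d_i)\ge\theta_i$, and its progress then stays constant.

Offer $i$ is *open* at time $t$ if $t<d_i$. Its *horizon* is $u_i=d_i-t$ and its *gap* is $z_i=(\theta_i-x)_+$. A subscript $i$ on a function of $u$ means evaluation at $u_i$.

### 3.3 Agent Behavior Model

The cheapest plan for meeting offer $i$ has speed proportional to $w$ [1, proof of Theorem 1]. Its initial speed and its perceived net value are
$$v_i=\frac{z_i}{\Gamma_i},\qquad U_i(t,x,r)=r\gamma_i-v_i^\alpha\Gamma_i. \tag{2}$$
The agent's *options* are the open offers and giving up. Giving up has index $n+1$, and its speed, cost and discounted reward are zero. An option is *optimal* if it has the largest value.

A *trajectory* is an absolutely continuous function with $x(0)=0$ such that, at almost every time before payment, $x'=v_i$ for some optimal option $i$. Trajectories always exist (Section 7.1). Our results hold for all trajectories, so they do not depend on tie-breaking.

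## 4 Properties of the Model

### 4.1 Choice of Deadline

**Lemma 1.**

(a) Fix a time and two options $A<B$. If $U_A\le U_B$, then $v_A>v_B$. If $U_A\ge U_B$ at $(x,r)$, then $U_A>U_B$ at every other point $(\tilde x,\tilde r)$ with $\tilde x\ge x$ and $\tilde r\ge r$.

(b) An offer of nonnegative value satisfies $v_i\le Cu_i^{-m}$ and $z_i\le2u_i^{k_0}$.

(c) We have $x(t)\le\theta_i$ for $t\le d_i$. If all open offers have negative value, the agent never moves again.

(d) We have $x(T)\le CT$ for $T\ge1$.

By (a), an agent with more progress or a higher valuation chooses a weakly earlier deadline. The next lemma says that a sufficiently close deadline is never postponed.

**Lemma 2.** There is $u_*>0$, depending only on $\alpha$ and $\nu$, with the following property. Suppose that at some time an open offer $i$ has $u_i\le u_*$, and all the agent's optimal options have index at most $i$. Then the agent is paid by time $d_i$.

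Frequent free extensions also lead to completion.

**Lemma 3.** Suppose that the offers open at time $t_0$ have a common goal and deadlines $t_0+1,\dots,t_0+\ell$, and that the agent's gap is at most $z_0$. If $\ell\ge C(1+z_0^{1/\kappa})$, then the agent is paid.

We call such a list of offers a *closing block*.

### 4.2 Postponement Separates Agents

Two opposing effects govern the distance between nearby agents. While they pursue the same offer, the one behind works faster, and their distance shrinks at relative rate $1/\Gamma$. However, the one behind is also the first to switch to a later offer and slow down.

To compare these effects, consider options $A<B$ at a point where $U_A=U_B\ge0$. Put
$$D(y)=(\partial_t+y\,\partial_x)(U_B-U_A),\qquad D^-=D(v_A),\qquad D^+=D(v_B).$$
When $D^->0$, a switch from $A$ to $B$ multiplies infinitesimal distances by $D^+/D^-$.

**Lemma 4.** Suppose $\alpha\le\alpha^*$, and define
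$$\eta=\frac{\min\{k,\,1,\,(\alpha-1)m\}}{k_0},\qquad \omega(u)=\exp\left(\eta\int_u^\infty\frac{ds}{\Gamma(s)}\right).$$
Then $\eta\ge1$, with $\eta>1$ if $\alpha<\alpha^*$. Whenever two offers $A<B$ satisfy $U_A=U_B\ge0$,
$$\omega_BD^+\ge\omega_AD^- .$$

Thus a postponement separates agents by at least as much as the added time can bring them together.

## 5 Robust Extension Design Problem

The designer maximizes worst-case final progress:
$$P(T,\varepsilon)=\sup_{\text{policies}}\ \inf_{r\in[1,1+\varepsilon]}\ \inf_{\text{trajectories}}x(T).$$
This definition allows policies that leave an agent unpaid, which [1] calls exploitative. Our upper bounds cover such policies. All our lower bounds use policies that pay every agent.

### 5.1 Linear Policies

Given $L\ge1$ and $\Delta>0$, define
$$\theta(t)=L^{k_0}\left(1+L^{-k}\Delta\,t/L\right).$$
The *linear policy* with $N$ periods consists of the offers $(iL,\theta(iL))$ for $1\le i\le N+N_0$, followed by a closing block with the last of these goals. The constant $N_0$ is supplied by Lemma 5. We track the scaled distance to the goal line,
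$$Y(\tau)=L^{-k_0}\big(\theta(L\tau)-x(L\tau)\big),\qquad Y(0)=1 .$$

**Lemma 5.** There is a continuous function $\Pi$ on $(0,\infty)\times[1,2]$ with $0<\Pi(y,r)\le Cy^{1-k/k_0}$ for which the following holds. Fix compact intervals $\mathcal Y,\mathcal D\subset(0,\infty)$. There are $N_0$, $L_0$ and maps $\Phi_L$ on $\mathcal Y\times[1,2]\times\mathcal D$, for $L\ge L_0$, such that:

(a) If $0\le j<N$ is an integer, the agent is unpaid at time $jL$, and $Y(j)\in\mathcal Y$, then it is unpaid at time $(j+1)L$ and $Y(j+1)=\Phi_L(Y(j),r,\Delta)$.

(b) Uniformly as $L\to\infty$,
$$\Phi_L(y,r,\Delta)=y+L^{-k}\big(\Delta-\Pi(y,r)+o(1)\big).$$

(c) The function $\Phi_L(y,r,\Delta)-y$ is Lipschitz in $(y,r,\Delta)$ with constant $O(L^{-k})$.

The function $\Pi$ is the scaled progress per period. When $k<k_0$, it tends to zero with $y$. An agent that draws close to the goal line then does little work per period, and the line moves away again.

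### 5.2 The Case $\alpha>\alpha^*$

**Theorem 6.** Suppose $\alpha>\alpha^*$. For all $T\ge C$ and $0\le\varepsilon\le1$,
$$cT\le P(T,\varepsilon)\le CT .$$
The lower bound is attained by a linear policy that pays every agent and whose spacing and slope do not depend on $T$ or $\varepsilon$.

### 5.3 The Case $\alpha\le\alpha^*$

Put $\Lambda=\min\{T,\log(2/\varepsilon)\}$, with $\Lambda=T$ when $\varepsilon=0$.

**Theorem 7.** Let $T\ge C$ and $0\le\varepsilon\le1$.

(a) If $\alpha\le\alpha^*$, some policy pays every agent and guarantees progress $cT^\kappa\Lambda^{1-\kappa}$. A policy with a constant goal pays every agent and guarantees $cT^\kappa$.

(b) If $\alpha<\alpha^*$, then $P(T,\varepsilon)\le CT^\kappa\Lambda^{1-\kappa}$.

(c) If $\alpha=\alpha^*$ and $\varepsilon>0$, then $P(T,\varepsilon)\le CT^\kappa/\varepsilon$.

The upper bounds hold even if the only possible valuations are $1$ and $1+\varepsilon$ and the designer breaks all ties.

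For $\alpha\le\alpha^*$ and fixed $\varepsilon>0$, raising goals therefore gains at most a factor independent of $T$ over a constant goal. In contrast, $P(T,0)=\Theta(T)$ by (a) and Lemma 1(d). Since progress scales as $R^{1/\alpha}$, matching a fully informed designer requires multiplying the reward by a factor of order $T^{\alpha(1-\kappa)}$.

### 5.4 Comparison with Reward Scheduling

The non-exploitative reward schedules of [1] have supremal progress $T^{k_0}$ in our units [1, Theorems 11 and 12]. Uncertainty does not affect this guarantee, because a stage completed at valuation $1$ is completed at every higher valuation [1, Theorem 5].

Since $\kappa<k_0<1$, the threshold decides which instrument is better for fixed $\varepsilon>0$ and large $T$. If $\alpha>\alpha^*$, one undivided reward with extensions outperforms every such schedule. If $\alpha\le\alpha^*$, a fine schedule outperforms every extension policy.

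## 6 Conclusion

We determined the order of progress that deadline extensions can guarantee under an uncertain valuation. Above $\alpha^*$, sparse deadlines keep different agents together and sustain linear progress. At or below $\alpha^*$, any fixed uncertainty reduces the guarantee to order $T^\kappa$.

The exact dependence on $\varepsilon$ at $\alpha=\alpha^*$ remains open. Our upper bounds concern announced lists with nondecreasing goals and a common reward. They do not cover rewards that vary between offers, payments that depend on the whole history, or sophisticated agents.

## 7 Proofs

### 7.1 Preliminaries and Proof of Lemma 1

Define $\rho=-\gamma'/\gamma=\nu/p$ and $J=(\alpha-1)(\Gamma-u)/p$. Using $pw=(k+1)\Gamma+1$, we obtain
$$J'=\frac{\nu\Gamma}{p^2}=-\rho'\Gamma,\qquad \left(\frac{J}{p^k}\right)'=\frac{\nu u}{p^{k+2}}, \tag{3}$$
$$J+\alpha-1=(\alpha-1)w-\rho\Gamma=\frac{\alpha-1}{k+1}\left(p^k+\frac kp\right). \tag{4}$$
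Hence $J$ and $J/p^k$ are increasing, $(J+\alpha)/p^k$ is decreasing, and $J\le(\alpha-1)p^k$.

We can also write
$$U_i=\gamma_i\left(r-\frac{z_i^\alpha}{F_i^{\alpha-1}}\right),\qquad F=\frac\Gamma w=\frac{p-p^{-k}}{k+1}\in\left[\frac u{k+1},\,u\right], \tag{5}$$
and $F$ is increasing.

Let $K(y,v)=y^\alpha-v^\alpha-\alpha v^{\alpha-1}(y-v)\ge0$. By (2),
$$\partial_xU_i=\alpha v_i^{\alpha-1},\qquad \partial_tU_i=r\rho_i\gamma_i-(\alpha-1)w_iv_i^\alpha .$$
Together with (4), this gives
$$(\partial_t+y\,\partial_x)U_i=\rho_iU_i-J_iv_i^\alpha+y^\alpha-K(y,v_i). \tag{6}$$
For giving up, (6) holds with the first two terms read as zero. At a tie $U_A=U_B=V\ge0$ we therefore have
$$D^-=E-K(v_A,v_B),\qquad D^+=E+K(v_B,v_A), \tag{7}$$
where
$$E=J_Av_A^\alpha-J_Bv_B^\alpha-(\rho_A-\rho_B)V .$$
If both options are offers, put $q=v_B/v_A$ and $\chi=p_A/p_B$. Since $\Gamma/p^{k+1}$ is increasing,
$$q^\alpha=\frac{r\gamma_B-V}{r\gamma_A-V}\cdot\frac{\Gamma_A}{\Gamma_B}\le\chi^\nu\,\frac{\Gamma_A}{\Gamma_B}\le\chi^{\alpha m}. \tag{8}$$

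*Proof of (a).* If $U_A\le U_B$, then the perceived cost of $A$ exceeds that of $B$ by at least $r(\gamma_A-\gamma_B)>0$. This gives $v_A>v_B$, because either $\Gamma_A<\Gamma_B$ or $B$ is giving up. Thus $\partial_x(U_A-U_B)>0$ wherever $U_A-U_B\le0$. Also $\partial_r(U_A-U_B)>0$ everywhere. The second assertion follows.

*Proof of (b).* We have $v_i^\alpha\le2\gamma_i/\Gamma_i\le2(k+1)u_i^{-\nu-k-1}$. The bound on $z_i$ follows from (5).

*Proof of (c).* If $t<d_i$ and $x\ge\theta_i$, then offer $i$ is strictly better than all later options. All options up to $i$ have speed zero there, so $x$ cannot pass $\theta_i$. For the second assertion, (5) shows that an offer of negative value keeps a negative value while the agent rests.

*Proof of (d).* Let $V(t)\in[0,2]$ be the optimal value along the trajectory. The value of an offer that expires unclaimed tends to $-\infty$, so $V$ is locally absolutely continuous before payment. By (6), almost everywhere,
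$$V'=\rho_iV+(1-J_i)v_i^\alpha\ge(x')^\alpha-2(\alpha-1),$$
where $i$ is the option followed. Here we used $J_iv_i^\alpha\le(\alpha-1)\Gamma_iv_i^\alpha\le2(\alpha-1)$. Hence $\int_0^T(x')^\alpha\le CT$, and Hölder's inequality applies. ∎

*Existence of trajectories.* Hassan and Rzymowski [13] prove that a scalar initial value problem $x'=f(t,x)$ has an absolutely continuous solution if $f$ is measurable in $t$, is bounded in absolute value by an integrable function of $t$, and satisfies
$$\limsup_{y\uparrow x}f(t,y)\le f(t,x)\le\liminf_{y\downarrow x}f(t,y).$$
Let $f$ be the largest speed of an optimal option. It is measurable in $t$ and upper semicontinuous in $x$, and it is right-continuous in $x$ by (a). It is bounded by the integrable function $\sum_{i:\,d_i>t}(2/(d_i-t))^{1/\alpha}$. Stopping a solution at payment gives a trajectory.

### 7.2 Proof of Lemma 2

We first choose $u_*$ so that $D^-<0$ at every tie $U_A=U_B=V\ge0$ with $A<B$ and $u_A\le u_*$.

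Suppose $B$ is an offer. On $[u_A,u_B]$ put $f=(r\gamma-V)/\Gamma$ and $H=Jf-\rho V$, so that $E=H(u_A)-H(u_B)$. By (3) and $f\le r\gamma/\Gamma$,
$$H'=\frac{r\gamma J'-J(r\rho\gamma+wf)}{\Gamma}\ge\frac{r\gamma}{\Gamma}\left[J'-J\left(\rho+\frac w\Gamma\right)\right].$$
The bracket is asymptotic to $\nu u/2$ as $u\to0$, so it is positive on some interval $(0,\hat u]$. If $u_B\le\hat u$, then $D^-\le E<0$.

If $u_B>\hat u$, or if $B$ is giving up, then $q=v_B/v_A$ satisfies $q^\alpha\le\Gamma(u_*)/\Gamma(\hat u)$. Moreover
$$D^-/v_A^\alpha\le J(u_*)-K(1,q).$$
The right side tends to $-1$ uniformly as $u_*\to0$. This provides the required $u_*$.

Now suppose that the agent in the lemma is not paid by $d_i$. Then there is a first subsequent time $t'<d_i$ at which some option $B>i$ is optimal. Just before $t'$, the agent follows offers $A\le i$ that are also optimal at $t'$. Each such pair $(A,B)$ has $D^-<0$ at $t'$.

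By continuity, $U_B-\max_jU_j$ is decreasing along the trajectory just before $t'$. But this difference is negative before $t'$ and zero at $t'$, a contradiction. ∎

### 7.3 Proof of Lemma 3

Let $\bar u(z)=(k+1)(2z^\alpha)^{1/(\alpha-1)}$. By (5), an offer with gap at most $z$ and horizon $u\ge\bar u(z)$ has value at least $r\gamma(u)/2$. Define $z_*$ by $\bar u(z_*)=u_*$.

Suppose the current gap is $z\ge z_*$ and at least $\bar u(z_0)+1$ time remains in the block. Some offer has horizon in $[\bar u(z),\bar u(z)+1]$. Every optimal option is therefore an offer whose horizon satisfies $\gamma(u)\ge\gamma(\bar u(z)+1)/2$. This implies $1+u\le Cz^{1/k_0}$, so
$$z'=-z/\Gamma(u)\le-cz^{1-1/\kappa}.$$
Hence the gap is at most $z_*$ after time $Cz_0^{1/\kappa}$.

For $\ell\ge C(1+z_0^{1/\kappa})$, this happens with more than $\bar u(z_0)+1+u_*$ time left. If the agent is still unpaid when $u_*$ remains, the last offer has positive value, and Lemma 2 applies. ∎

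### 7.4 Proof of Lemma 4

The assertions about $\eta$ follow from (1), $1>k_0$ and $(\alpha-1)m=\nu+k_0$.

If $D^-\le0$, the inequality follows from $D^+\ge D^-$ and $\omega_B\le\omega_A$. So assume $D^->0$, which implies $E>0$. We must prove
$$\log\frac{D^+}{D^-}\ge\eta\int_{u_A}^{u_B}\frac{du}\Gamma. \tag{9}$$

Put $k'=\min\{k,(\alpha-1)m\}$, $h=\chi^{-k'}$ and $Q=q^{\alpha-1}$. By (8), $hq\le1$ and $hQ\le1$. Since $J/p^k$ is increasing, $J_B\ge hJ_A$. Consequently
$$E\le v_A^\alpha J_A(1-hqQ),\qquad S:=D^+-D^-=\alpha v_A^\alpha(1-q)(1-Q).$$
The identity
$$(1-q)(1-Q)-\left(1-\frac1h\right)(1-hqQ)=\frac{(1-hq)(1-hQ)}h\ge0$$
then yields
$$\frac SE\ge\frac\alpha{J_A}\left(1-\chi^{k'}\right). \tag{10}$$

*(i) The case $\alpha\le2$.* We have
$$K(v_B,v_A)-K(v_A,v_B)=\alpha(\alpha-1)\int_{v_B}^{v_A}v^{\alpha-2}(2v-v_A-v_B)\,dv\le0,$$
because $v^{\alpha-2}$ is nonincreasing. Thus $D^++D^-\le2E$, and
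$$\log\frac{D^+}{D^-}\ge\frac{2S}{D^++D^-}\ge\frac SE .$$
For $u\ge u_A$ we have $J\ge J_A(p/p_A)^{k'}$. Hence (10) gives
$$\frac SE\ge\int_{u_A}^{u_B}\frac{\alpha k'p_A^{k'}}{J_A\,p^{k'+1}}\,du\ge\int_{u_A}^{u_B}\frac{\alpha k'}{pJ}\,du=\frac{k'}{k_0}\int_{u_A}^{u_B}\frac{du}{\Gamma-u}.$$
This proves (9).

*(ii) The case $\alpha>2$.* Here $k'=k$. Since $(J+\alpha)/p^k$ is decreasing, $\chi^k\le(J_A+\alpha)/(J_B+\alpha)$. By $D^-\le E$ and (10),
$$\frac{D^+}{D^-}\ge1+\frac\alpha{J_A}\left(1-\frac{J_A+\alpha}{J_B+\alpha}\right)=\frac{1+\alpha/J_A}{1+\alpha/J_B}.$$
Using (3) and $1/k_0<2$, we obtain
$$-\frac d{du}\log\left(1+\frac\alpha J\right)=\frac{(k/k_0)\,\Gamma}{(\Gamma-u)(\Gamma-u+p/k_0)}\ge\frac{(k/k_0)\,\Gamma}{(\Gamma-u)(\Gamma+u+2)}. \tag{11}$$
Now $w-p=w(1-p^{1-k})\le(k-1)_+\,uw\le(k-1)_+\,\Gamma w$. Therefore
$$(\Gamma-u)(\Gamma+u+2)=\Gamma^2+2\int_0^u(w-p)\le\max\{k,1\}\,\Gamma^2 .$$
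So (11) is at least $\min\{k,1\}/(k_0\Gamma)=\eta/\Gamma$. Integrating proves (9). ∎

### 7.5 Proof of Lemma 5

Put $g_L(s)=L^{k+1}/\Gamma(Ls)$. An offer on the goal line with horizon $Ls$ has value $L^{-\nu}W_L(s)$, where
$$W_L(s)=r(s+1/L)^{-\nu}-(Y+L^{-k}\Delta s)^\alpha\, g_L(s)^{\alpha-1}.$$
As $L\to\infty$, we have $g_L(s)\to(k+1)s^{-k-1}$ and
$$W_L(s)\to W(s)=rs^{-\nu}-(k+1)^{\alpha-1}Y^\alpha s^{-\nu-\alpha+1}.$$
The convergence holds in $C^1$, in all variables, on compact sets with $s,Y>0$.

The function $W$ has one critical point. It rises from $-\infty$ to a positive maximum and then falls to $0$. Hence there is a unique $a=a(Y,r)$ with $W(a)=W(a+1)$. It satisfies $W(a)>0$ and $W'(a)>0>W'(a+1)$, so it is a $C^1$ function of $(Y,r)$. Define
$$\Pi(Y,r)=(k+1)\,Y\int_a^{a+1}s^{-k-1}\,ds .$$
Since $W(a)>0$, we have $a\ge cY^{1/k_0}$. This gives $\Pi\le CY^{1-k/k_0}$.

Let $Y$ range over a compact interval $\mathcal Y'\subset(0,\infty)$ whose interior contains $\mathcal Y$. By Lemma 1(b), offers of nonnegative value have $s\ge s_0$, for some $0<s_0<\min a$. Choose an integer $N_0$ with $2N_0^{-\nu}<\frac12\min W(a)$. Offers with $s>N_0$ then have scaled value below $\frac12\min W(a)$. For $\tau\le N$, these include the whole closing block.

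On $[s_0,N_0]$, apply the $C^1$ convergence and the implicit function theorem. For large $L$ they give uniformly Lipschitz functions $a_L(Y,r,\Delta)\to a(Y,r)$ such that $W_L(a_L)=W_L(a_L+1)$. Moreover $W_L$ is above this level between the two points and below it outside them.

The scaled horizons of the offers on the line are spaced one apart. The agent therefore follows an offer with $s\in[a_L,a_L+1]$ and $\tau+s\in\mathbb Z$, and
$$Y'=L^{-k}\left[\Delta-(Y+L^{-k}\Delta s)\,g_L(s)\right]. \tag{12}$$
In particular $Y'=O(L^{-k})$. During a period that starts in $\mathcal Y$, the variable $Y$ stays in $\mathcal Y'$, so the agent is not paid.

Outside a set of times of measure $o(1)$ in that period, $s$ is the representative of $-\tau$ modulo $1$ in $[a,a+1)$, with $a$ evaluated at the start of the period. Integrating (12) gives the expansion in (b).

Finally, compare two solutions over one period, and put
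$$\delta=\sup|Y-\tilde Y|+|r-\tilde r|+|\Delta-\tilde\Delta| .$$
They use different values of $s$ only when $\tau+a_L(Y(\tau),r,\Delta)$ is within $O(\delta)$ of an integer. For large $L$, this function of $\tau$ has derivative in $[1/2,2]$, so those times have measure $O(\delta)$. By (12),
$$\int|Y'-\tilde Y'|\,d\tau=O(L^{-k}\delta).$$
For large $L$, it follows that $\delta$ is at most twice the distance between the initial data. This proves uniqueness and (c). The dynamics are the same in every period, so they define a single map $\Phi_L$, which proves (a). ∎

### 7.6 Proof of Theorem 6 and Theorem 7(a)

Suppose that $Y(j)\in\mathcal Y$ for all $j\le N$ and all admissible valuations. Then
$$x(NL)=L^{k_0}\left(1+L^{-k}\Delta N-Y(N)\right). \tag{13}$$
The gap at the start of the closing block is at most $CL^{k_0}$. By Lemma 3, a block of length $CL^{k+1}$ ensures payment. The whole policy then lasts at most $NL+CL^{k+1}$.

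*Theorem 6.* The upper bound is Lemma 1(d).

For the lower bound, choose $0<\Delta<\min_{r\in[1,2]}\Pi(1,r)$. Since $k<k_0$, there is $y_-\in(0,1)$ with $\max_r\Pi(y_-,r)<\Delta$. Take $\mathcal Y=[y_-,1]$ and fix a large $L$.

By Lemma 5(b) and (c), each map $\Phi_L(\cdot,r,\Delta)$ is increasing, moves $y_-$ up, and moves $1$ down. It therefore maps $\mathcal Y$ into itself. We may take $N=\lfloor(T-CL^{k+1})/L\rfloor$, and (13) gives progress at least $cT$. ∎

*Theorem 7(a).* A closing block alone, with goal $cT^\kappa$, proves the second assertion. It also proves the first when $\Lambda$ is bounded by a constant. So assume that $\Lambda$ exceeds a sufficiently large constant.

Take $\mathcal Y=[1/2,3/2]$ and $\mathcal D=[\Pi(1,1)/2,\,2\Pi(1,1)]$. After enlarging $L_0$, Lemma 5 and the intermediate value theorem give, for each $L\ge L_0$, some $\Delta\in\mathcal D$ with $\Phi_L(1,1,\Delta)=1$. By Lemma 5(c),
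$$|Y(j)-1|+\varepsilon\le\varepsilon\exp(CjL^{-k})$$
as long as the preceding iterates lie in $\mathcal Y$.

Choose a small constant $c_1>0$ and set
$$L=L_0(T/\Lambda)^{1/(k+1)},\qquad N=\lfloor c_1L^k\Lambda\rfloor .$$
Since $\varepsilon\le2e^{-\Lambda}$, induction gives $|Y(j)-1|\le2e^{-\Lambda/2}\le1/2$ for all $j\le N$. The policy lasts at most $L_0^{k+1}T(c_1+C/\Lambda)\le T$. By (13), its progress is at least $cL^{k_0}\Lambda\ge cT^\kappa\Lambda^{1-\kappa}$. ∎

### 7.7 Proof of Theorem 7(b) and (c)

When $\Lambda=T$, part (b) is Lemma 1(d). We may therefore assume $\varepsilon>0$ and prove (b) with $\log(2/\varepsilon)$ in place of $\Lambda$.

Fix a policy. Let $x_1$ and $x_2$ be any trajectories for the valuations $1$ and $1+\varepsilon$, and put
$$X_*=\min\{x_1(T),x_2(T)\},\qquad X=X_*-2u_*^{k_0}-1 .$$
It suffices to bound $X$, and we may assume that $X$ exceeds a large constant. Let $t_1$ be the first time at which $x_2=X$.

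We show that the two agents must drift apart as they make progress, and that the agent behind then needs a long time to recover.

**Step 1: Basic facts on $[0,t_1]$.**

*The agents are ordered.* At a common state, Lemma 1(a) shows that any option optimal for agent 2 is either the same as agent 1's or strictly faster. Just after a meeting time, each agent uses options that were optimal for it at that time. Since each $v_i$ is nonincreasing in $x$, we have $x_1'\le x_2'$ there whenever $x_1>x_2$. Thus $x_1\le x_2$ while both are unpaid. Neither is paid by $t_1$, because $X<X_*$.

*Giving up can be ignored.* Agent 1 always has an offer of nonnegative value, since otherwise Lemma 1(c) would give $x_1(T)\le X$. By Lemma 1(a), giving up is not optimal at any point $(x,r)\ne(x_1(t),1)$ with $x\ge x_1(t)$ and $r\ge1$.

*Horizons are bounded below.* Let offer $i$ be optimal at $(t,x,r)$, where $x\le x_2(t)$ and $1\le r<1+\varepsilon$. Suppose $u_i\le u_*$. Then $\theta_i<X_*$ by Lemma 1(b), and all of agent 2's optimal options have index at most $i$ by Lemma 1(a). Lemmas 2 and 1(c) give $x_2(T)\le\theta_i<X_*$, a contradiction. Every such offer therefore satisfies
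$$u_i>u_*,\qquad v_i\le Cp_i^{-m},\qquad \Gamma_i\ge cp_i^{k+1},\qquad 1\le\omega_i\le C. \tag{14}$$

Let $\hat v(t)$ be the largest optimal speed for valuation $1$ at the state $(t,x_2(t))$, and define
$$\sigma(t)=x_2'(t)-\hat v(t)\ge0 .$$
This is the extra speed due to agent 2's higher valuation.

*Differentiation by cells.* Below we integrate a quantity attached to the optimal offer, first over $x\in[x_1(t),x_2(t)]$ with $r=1$, and then over $r\in[1,1+\varepsilon]$ with $x=x_2(t)$.

In either variable, two offers tie at exactly one real point, and the earlier offer is preferred above that point. The tie point is locally absolutely continuous in $t$. For $x$, this follows from Lemma 1(a) and the implicit function theorem. For $r$, it follows from the linearity of (2) in $r$.

Each interval of integration thus splits into *cells*, each with one optimal offer. The cell endpoints are finite minima and maxima of tie points and interval endpoints. Absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So for almost every $t$ we may differentiate cell by cell and omit cells of length zero. By (14), offers close to expiry play no role, and both integrals are absolutely continuous on $[0,t_1]$.

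**Step 2: Weighted separation does not decrease.** Define
$$M(t)=\int_{x_1(t)}^{x_2(t)}\omega_{i(t,x)}\,dx,$$
where $i(t,x)$ is the optimal offer for valuation $1$. We claim that, almost everywhere,
$$M'\ge\sigma+c(\eta-1)\,(x_1')^{1/(1-\kappa)}M. \tag{15}$$

Almost everywhere on $\{x_1=x_2\}$, we have $M=M'=0$ and $x_2'=x_1'\le\hat v$. So $\sigma=0$ and (15) holds there.

Suppose $x_1<x_2$, and consider a cell $[b_-,b_+]$ with offer $i$. By Lemma 1(c), $b_+\le\theta_i$, so $v_i(b_-)-v_i(b_+)=(b_+-b_-)/\Gamma_i$. Since $d\omega_i/dt=\eta\omega_i/\Gamma_i$, the cell contributes
$$\omega_i\big(b_+'-v_i(b_+)\big)-\omega_i\big(b_-'-v_i(b_-)\big)+(\eta-1)\frac{\omega_i(b_+-b_-)}{\Gamma_i} \tag{16}$$
to $M'$. We collect these terms as follows.

- At an interior boundary $\xi$, with offer $A$ above and offer $B$ below, we have $D(y)=\alpha(v_A^{\alpha-1}-v_B^{\alpha-1})(\xi'-y)$. The two boundary terms sum to a positive multiple of $\omega_BD^+-\omega_AD^-$, which is nonnegative by Lemma 4.
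- At $x_1$, the offer of the lowest cell is the fastest optimal option. Its boundary term is nonnegative.
- At $x_2$, the offer of the highest cell has speed at most $\hat v$. Its boundary term is at least $\sigma$.

It remains to bound the last term of (16). If agent 1 follows an offer $j$, then every cell has horizon at most $u_j$. By (14) and (1),
$$\frac1{\Gamma_i}\ge p_j^{-k-1}\ge c\,(x_1')^{1/(1-\kappa)}.$$
The resulting bound is trivial when $x_1'=0$. Summing over the cells proves (15).

**Step 3: Progress creates separation.** We claim that
$$\int_0^t\sigma\ge c\,\varepsilon\,\big(x_2(t)-C\big)\qquad(0\le t\le t_1). \tag{17}$$
Evaluate all speeds at $(t,x_2(t))$. For a constant $C_1$ to be chosen, set
$$\phi_i=p_iv_i+C_1p_i^{-k},\qquad \Psi(t)=\int_1^{1+\varepsilon}\phi_{i(t,r)}\,dr,$$
where $i(t,r)$ is the optimal offer for valuation $r$. Since $m\ge1$, (14) gives $0\le\Psi\le C\varepsilon$. By Lemma 1(a), every cell has $\hat v\le v_i\le x_2'$.

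Within a cell, differentiation along $x_2$ gives
$$\frac{d\phi_i}{dt}=kv_i-\frac{u_iv_i}{\Gamma_i}-\frac{p_i}{\Gamma_i}(x_2'-v_i)+C_1k\,p_i^{-k-1}.$$
By (14), $p_i/\Gamma_i\le C$ and $u_iv_i/\Gamma_i\le Cp_i^{-k-m}\le Cp_i^{-k-1}$. For large $C_1$ we therefore have
$$\frac{d\phi_i}{dt}\ge kx_2'-C\sigma. \tag{18}$$

A boundary $r=\xi(t)$, with $A$ above and $B$ below, contributes $-\xi'(\phi_A-\phi_B)$ to $\Psi'$. We bound the two factors separately.

By (8), $q\le\chi^m\le\chi$. Since goals are nondecreasing, $q\ge\Gamma_A/\Gamma_B$, and hence
$$1-q\le\frac{1-\chi^{k+1}}{1-p_B^{-k-1}}\le C(1-\chi).$$
We have $p_Av_A-p_Bv_B=p_Av_A(1-q/\chi)$, which lies between $0$ and $p_Av_A(1-q)$. Using also $-k<1-m$, we obtain
$$0\le\phi_A-\phi_B\le Cp_A^{1-m}(1-\chi). \tag{19}$$

Differentiating the tie condition gives $\xi'=D(x_2')/(\gamma_A-\gamma_B)$. The denominator is at least $cp_A^{-\nu}(1-\chi)$. The function $D$ is decreasing and $x_2'\ge v_A$, so (7) gives
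$$D(x_2')\le E\le J_A(v_A^\alpha-v_B^\alpha)\le Cp_A^{k-(\alpha-1)m}(v_A-v_B).$$
Combining these bounds with (19) and (1),
$$\xi'(\phi_A-\phi_B)\le Cp_A^{\,1+\nu+k-\alpha m}(v_A-v_B)=C(v_A-v_B).$$

Over all boundaries, the differences $v_A-v_B$ telescope to at most $\sigma$. With (18), this yields $\Psi'\ge\varepsilon kx_2'-C\sigma$. Integrating proves (17).

Since $M(0)=0$, (14), (15) and (17) now give
$$c\,\varepsilon\,\big(x_2(t)-C\big)\le M(t)\le C\big(x_2(t)-x_1(t)\big)\qquad(0\le t\le t_1). \tag{20}$$

**Step 4: A large lag takes long to recover.** Let $G=X-x_1(t_1)$, which is positive by (20). By Lemma 1(c) applied to agent 2, all offers open after $t_1$ have goals at least $X$.

Agent 1 must still cross the interval $[X-G,\,X-G/2]$, where all its gaps are at least $G/2$. By Lemma 1(b), any offer it follows there has horizon at least $cG^{1/k_0}$. Its speed is therefore at most $CG^{-m/k_0}=CG^{1-1/\kappa}$. The crossing takes time at most $T$, so
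$$G\le CT^\kappa. \tag{21}$$
By (20) at $t=t_1$, we obtain $X\le C+CT^\kappa/\varepsilon$. This proves (c).

For (b), we have $\eta>1$. Let $t_0$ be the first time at which $x_2=X/4$. Since $X$ is large, (20) gives $M(t_0)\ge c\varepsilon X$ and $M(t_1)\le CX$. Dividing (15) by $M$ and integrating,
$$\int_{t_0}^{t_1}(x_1')^{1/(1-\kappa)}\,dt\le C\log\frac{M(t_1)}{M(t_0)}\le C\log\frac2\varepsilon .$$
By Hölder's inequality,
$$x_1(t_1)-x_1(t_0)\le CT^\kappa\big(\log(2/\varepsilon)\big)^{1-\kappa}.$$
Finally, $x_1(t_0)\le X/4$, so (21) gives
$$\tfrac34X\le G+x_1(t_1)-x_1(t_0)\le CT^\kappa\big(\log(2/\varepsilon)\big)^{1-\kappa}.$$
This proves (b). The two trajectories were arbitrary, which gives the last assertion of the theorem. ∎
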